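# Minimax-Optimal Adaptive Variance Reduction with Black-Box Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shestakov, Parfenov and Beznosikov described biased and unbiased variance-reduced estimators by one recursive assumption, and gave an adaptive step size for this class. We determine the minimax nonconvex rate under their assumption and attain it without tuning. For an estimator with contraction rate $\rho$ and error gain $\nu$, the optimal mean squared gradient norm after $T$ iterations is of order $\kappa L\Delta/T$, where $\kappa=1+\rho^{-1}\log(1+\rho\sqrt\nu)$, $L$ is the smoothness constant and $\Delta$ is the initial gap. After an additive burn-in, our method reaches this rate up to a universal constant. It uses no function values and knows neither $L$, nor $\Delta$, nor any constant of the estimator. The rate can be polynomially better than the guarantee for a tuned constant step size. The matching lower bound holds for randomized methods that know every parameter. We also show that deterministic methods cannot adapt without an unbounded loss. The results apply to finite-sum, distributed and coordinate estimators.

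## 1 Introduction

We look for approximate stationary points of the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
where $f$ is $L$-smooth, possibly nonconvex, and $f(x^0)-\inf f\le\Delta$. Many methods replace $\nabla f(x^t)$ by a cheap recursive estimate $g^t$, built from sampled components, compressed messages or partial derivatives. The error of such an estimate contracts over time and grows when the iterate moves.

Shestakov et al. [2025] expressed this behaviour as a single condition, Assumption 1 below. Their bounds depend on the estimator through one number $\nu$, defined in (4). With exact initialization, a constant step size tuned to $L$ and $\nu$ gives
$$\mathbb E\|\nabla f(x^\tau)\|^2=\mathcal O\Big((1+\sqrt\nu)\,\frac{L\Delta}{T}\Big)\tag{2}$$
for a uniformly random iterate $x^\tau$. Their main result (Theorem 3 there) concerns an AdaGrad-type step size that needs $\nu$ but not $L$. For $\alpha\in(0,1/3)$ it states that
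$$\big(\mathbb E\|\nabla f(x^\tau)\|\big)^2=\mathcal O\Big((1+\sqrt\nu)\,\frac{V_0^{1/(1-\alpha)}+L^{1/\alpha}}{T}\Big),\tag{3}$$
where $V_0$ is the initial gap plus a term for the initial estimation error.

By Young's inequality, (3) is never of smaller order than (2), and it is worse than cubic in $L$. We show that this loss can be removed, even when $\nu$ is unknown. We also show that (2) itself is not optimal in general, and we find the optimal rate.

## 2 Related work

### Unified Views of Gradient Estimators

Gorbunov et al. [2020] and Li and Richtárik [2020] analysed unbiased estimators in a common framework, and Driggs et al. [2022] treated certain biased ones. The closest work to ours is Shestakov et al. [2025], from which we take the assumption and the list of examples.

Lower bounds for finding stationary points are known for exact gradients [Carmon et al., 2020] and for unbiased stochastic oracles [Arjevani et al., 2023]. We use their hard function with a new oracle, whose error depends on how the queries have moved.

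### Adaptivity to Unknown Parameters

For finite sums, Kavis et al. [2022], Jiang et al. [2024] and Marumo and Takeda [2026] obtain optimal or nearly optimal dependence on the accuracy and the number of components without tuning. Their untuned bounds do not scale as $L\Delta$. Lan et al. [2024] estimate smoothness from additional samples. Sadiev et al. [2025] give parameter-agnostic versions of error feedback.

Grid search followed by validation recovers tuned stochastic rates up to logarithmic factors [Attia and Koren, 2024; Khaled and Jin, 2024]. For unbiased oracles, Jiang [2026] matches the tuned rate when $\Delta$ is known, and loses a factor nearly linear in $|\log\Delta|$ otherwise. That paper also shows that order $|\log\Delta|$ queries can be necessary at constant relative accuracy. In our model the cost of the unknown scale is additive.

Several ingredients of our method have precedents.

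- A gradient at a random point of a segment gives an unbiased estimate of a function difference [Zhang et al., 2020].
- Stochastic line searches analyse noisy acceptance tests through random walks [Cartis and Scheinberg, 2018].
- DoG lets the step grow with the distance already travelled [Ivgi et al., 2023].
- Our sampling density is a defensive mixture [Hesterberg, 1995].
- The inequality for normalized steps in Lemma 6 is standard [Cutkosky and Mehta, 2020].

Our bound for deterministic methods is a multiscale version of the resisting oracle of Chewi et al. [2023].

## 3 Our Contribution

- **A faster adaptive rate.** We replace (3) by $\mathcal O(\kappa L\Delta/T)$, where $\kappa\le1+\sqrt\nu$. The bound holds for the second moment and has no hidden logarithms. The method needs none of the five estimator constants. The initial estimation error affects only the burn-in.
- **Improvement over tuned step sizes.** When $\rho\sqrt\nu$ is large, $\kappa$ is much smaller than the factor in (2). For the unmodified SEGA estimator with one coordinate per iteration, it is $\mathcal O(d\log d)$ instead of $d^{3/2}$.
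- **Matching lower bounds.** No method beats $\kappa L\Delta/T$ on the whole class, even if it knows all parameters. No deterministic method attains this rate when the scale is unknown.

Our method is not a step-size rule. It also pauses, revisits points and selects its output. Its burn-in contains a high power of a logarithm and its constants are large, so we make no claim about practical performance.

## 4 Main Part

**Notation.** Norms are Euclidean, $\log$ is the natural logarithm, and $\mathcal O(\cdot)$ hides only universal constants. Throughout, $L,\Delta>0$ and $f(x^0)-\inf f\le\Delta$.

**Definition 1.** A differentiable $f$ is $L$-smooth if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

In particular, $\|\nabla f(x^0)\|^2\le2L\Delta$.

### The Estimator Assumption

The estimator starts at $x^0$ in a fixed state with estimate $g^0$. At iteration $t\ge1$, the method chooses $x^t$ using past estimates and its own independent random numbers. It then receives $g^t$. It has no other access to $f$.

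Let $\mathcal H_t$ be the whole history up to the receipt of $g^t$. Let $\mathcal F_t$ be $\mathcal H_{t-1}$ together with the random numbers that the method draws before choosing $x^t$. Write
$$E_t=\|g^t-\nabla f(x^t)\|,\qquad r_t=\|x^t-x^{t-1}\|.$$

**Assumption 1** [Shestakov et al., 2025]. There are constants $A,B,C\ge0$ and $\rho_1,\rho_2\in(0,1]$, and $\mathcal H_t$-measurable $\sigma_t\ge0$, such that for all $t\ge1$
$$\begin{aligned}\mathbb E[E_t^2\mid\mathcal F_t]&\le(1-\rho_1)E_{t-1}^2+A\sigma_{t-1}^2+BL^2r_t^2,\\ \mathbb E[\sigma_t^2\mid\mathcal F_t]&\le(1-\rho_2)\sigma_{t-1}^2+CL^2r_t^2.\end{aligned}$$

The original paper imposes these inequalities along the iterates $x^{t+1}=x^t-\gamma_tg^t$. We impose them along the queries of whichever method is run. All nine estimators of that paper satisfy them for arbitrary queries (Section 5).

Define
$$\rho=\min\{\rho_1,\rho_2\},\qquad\nu=\frac{B\rho_2+AC}{\rho_1\rho_2},\qquad\kappa=1+\frac{\log(1+\rho\sqrt\nu)}{\rho}\le1+\sqrt\nu,\tag{4}$$
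$$\Phi_t=E_t^2+\frac{4A}{\rho_1\rho_2}\sigma_t^2,\qquad K=\max\Big\{\frac L\Delta,\ \frac\Delta L,\ \nu,\ \frac{\Phi_0}{L\Delta}\Big\}.$$

### The Method

The method takes a budget $T$ and a positive integer $\Lambda$, which sets the range of scales it searches. Corollary 1 removes both inputs.

Put $R=5\Lambda^2$ and $N=\Lambda^8$. Let $m$ be the largest power of two not exceeding $T/(8R)$, let $m'$ be the largest power of two not exceeding $m/\Lambda$, and put
$$w=\lfloor m/N\rfloor,\qquad\mathcal D=\{1,2,4,\dots,m'\}.$$
If $w=0$, the method returns $x^0$. Otherwise it uses the estimator through two operations.

- $\mathrm{Read}(y,q)$ moves from the current query point to $y$ in $q$ equal steps, stays at $y$ for $q$ more iterations, and returns the last estimate.
- $\mathrm{Probe}(y)$ performs $\mathrm{Read}(y,w)$ and records $y$ together with the result.

**Algorithm 1.** Set $z=x^0$ and $S=2^{-\Lambda}$. Declare active all pairs $(\ell,q)$ with $\ell\in\{2^{-\Lambda},2^{-\Lambda+1},\dots,2^\Lambda\}$ and $q\in\mathcal D$. Repeat the following round $R$ times.

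1. **Choose.** Among active pairs with $\ell\le S$, take one with the largest $\ell$, breaking ties by the smallest $q$. If there is none, stop.

2. **Walk.** Put $k=m/q$, $y_0=z$ and $v_0=\mathrm{Probe}(z)$. For $i=0,\dots,k-1$ set
$$u_i=v_i/\|v_i\|,\qquad y_{i+1}=y_i-(\ell/k)u_i,\qquad v_{i+1}=\mathrm{Read}(y_{i+1},q),$$
with $u_i=0$ if $v_i=0$. Let $y(s)$, $s\in[0,1]$, be the piecewise linear path with $y(i/k)=y_i$. For $s<1$ let $u(s)=u_{\lfloor ks\rfloor}$.

3. **Survey.** For each $q'\in\mathcal D$, put $k'=m'/q'$ and call $\mathrm{Probe}(z)$. Then, for $i=1,\dots,k'$, set
$$G_{q'}(s)=\|\mathrm{Read}(y(i/k'),q')\|\qquad\text{for }s\in[(i-1)/k',\,i/k').$$
Let $\pi_{q'}=G_{q'}/\int_0^1G_{q'}$, or $\pi_{q'}=1$ if the integral is zero.

4. **Test.** Draw $s_1,\dots,s_N$ independently from the density $\pi=\frac12+\frac1{2|\mathcal D|}\sum_{q'}\pi_{q'}$ on $[0,1)$. With $a_j=\mathrm{Probe}(y(s_j))$, compute
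$$\hat X=\frac1N\sum_{j=1}^N\frac{\langle a_j,u(s_j)\rangle}{\pi(s_j)},\qquad\hat G=\frac1N\sum_{j=1}^N\frac{\|a_j\|}{\pi(s_j)}.$$

5. **Update.** If $\hat X\ge\hat G/2$, *accept*: set $z\leftarrow y_k$ and $S\leftarrow S+\ell$. Otherwise *reject*, and deactivate $(\ell,q)$ if it now has more rejections than acceptances.

Return the probed point $\hat x$ whose recorded estimate has the smallest norm.

A read with $q\approx\kappa$ is accurate enough for a gradient step, which explains the rate. The difficulty is to find $q$ and $\ell$ without giving each candidate pair an equal share of the budget. Algorithm 1 keeps all accepted progress, and it continues to use a pair only while at least half of that pair's rounds succeed.

The test replaces function values. It checks that the walk was, on average, aligned with the negative gradient. A small uniform sample could miss a short, steep ascent, so the survey first locates the parts of the path where the gradient is large. The restriction $\ell\le S$ keeps the path short enough for the survey to be informative.

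### Convergence Guarantees

**Theorem 1.** Let $f$ be $L$-smooth and let Assumption 1 hold. Suppose that
$$2^\Lambda\ge\max\{T^2,K\}\qquad\text{and}\qquad T\ge2^{12}\Lambda^{11}/\rho.$$
Then Algorithm 1 makes at most $T$ iterations, and
$$\mathbb E\|\nabla f(\hat x)\|^2=\mathcal O\Big(\frac{\kappa L\Delta}{T}\Big).$$

Since $\Lambda$ does not appear in the rate, it can grow with the budget at no cost.

**Corollary 1.** Run Algorithm 1 successively with $(T,\Lambda)=(2^j,j^2)$ for $j=2,3,\dots$. Start each run with $z=x^0$, give it exactly $2^j$ iterations, and do not reset the estimator. Let $\hat x_t$ be the output of the last run completed by iteration $t$. This method has no input except $x^0$. If $f$ is $L$-smooth and Assumption 1 holds, then
$$\mathbb E\|\nabla f(\hat x_t)\|^2=\mathcal O\Big(\frac{\kappa L\Delta}{t}\Big)\quad\text{for all }t\ge T_0,\qquad T_0=\mathcal O\Big(\frac{\log^{22}(2/\rho)}{\rho}+2^{\sqrt{\log_2K}}\Big).$$

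Thus $\mathcal O(T_0+\kappa L\Delta/\varepsilon^2)$ iterations give $\mathbb E\|\nabla f(\hat x_t)\|^2\le\varepsilon^2$. The burn-in $T_0$ does not depend on $\varepsilon$ and grows more slowly than any power of $K$.

### Lower Bounds

**Theorem 2.** Let $\rho\in(0,1/2]$, $\nu\ge1$, $L,\Delta>0$ and $T\ge\max\{\kappa,1/\rho\}$. There is a dimension $d$ with the following property. For every randomized method that makes $T$ iterations, there are an $L$-smooth $f$ with gap at most $\Delta$, and an estimator satisfying Assumption 1 with these $\rho,\nu$ and with $\Phi_0=0$, such that the output obeys
$$\mathbb E\|\nabla f(\hat x)\|\ge c\sqrt{\kappa L\Delta/T}.$$
Here $c>0$ is universal, and the method may know $L,\Delta,A,B,C,\rho_1,\rho_2$.

If $\nu<1$, then $\kappa\le2$ and the exact-gradient bound of Carmon et al. [2020] already matches Theorem 1. Theorem 2 concerns the class defined by Assumption 1. A particular estimator may have further structure that allows a better rate.

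The next result shows that the random sampling in Algorithm 1 cannot be dispensed with. It applies to every deterministic step-size rule.

**Theorem 3.** Let $1\le\Lambda\le T$, $d=1$ and $g^t=f'(x^t)$, so that $\rho=\kappa=1$. For every deterministic method that makes $T$ iterations, there are $L,\Delta$ with $K\le2^\Lambda$ and an $L$-smooth $f$ with gap at most $\Delta$ such that
$$|f'(\hat x)|^2\ge\frac{\Lambda}{54}\cdot\frac{L\Delta}{T}.$$

**Remark 1.** A burn-in of order $1/\rho$ is necessary in Theorem 1. Take $x^0=0$, $L=\Delta=1$ and $f_\pm(x)=\frac12(x\pm\sqrt2)^2$. Let the estimator return $x^t$ for $t\le1/\rho$ and the exact gradient afterwards. For $\rho\le1/2$, Assumption 1 holds with $\rho_1=A=1$, $\rho_2=\rho$, $B=C=0$ and $\sigma_t^2=8(1-\rho)^t$. Hence $\kappa=1$ and $K=\mathcal O(1/\rho)$. For $T\le1/\rho$ the two signs are indistinguishable, so $\mathbb E|f_\pm'(\hat x)|^2\ge2$ for one of them.

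## 5 Family of Methods

We apply Corollary 1 to the nine estimators of Shestakov et al. [2025], where their original sources are given. Let $f=\frac1n\sum_{i=1}^nf_i$ with
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2.$$
The vectors $h_i^t$ form the estimator's memory, and $h^t$ is their mean. We abbreviate
$$\xi_i^t=\nabla f_i(x^t)-h_i^{t-1},\qquad\chi_i^t(\lambda)=\nabla f_i(x^t)-\nabla f_i(x^{t-1})+\lambda\big(\nabla f_i(x^{t-1})-h_i^{t-1}\big).$$
Lemmas 1–3 hold for arbitrary queries. They restate the estimates of Shestakov et al. [2025] in the form we need, and are proved in Appendix C.

### 5.1 Finite Sums

Let $I_t$ be a fresh uniform set of $b$ indices.

**L-SVRG** and **SAGA** use $g^t=h^{t-1}+\frac1b\sum_{i\in I_t}\xi_i^t$. L-SVRG then resets all $h_i$ to $\nabla f_i(x^t)$ with probability $p$. SAGA resets those with $i\in I_t$.

**PAGE** takes $g^t=\nabla f(x^t)$ with probability $p$, and $g^t=g^{t-1}+\frac1b\sum_{i\in I_t}\chi_i^t(0)$ otherwise.

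**ZeroSARAH** has the memory of SAGA and uses $g^t=(1-\lambda)g^{t-1}+\lambda h^{t-1}+\frac1b\sum_{i\in I_t}\chi_i^t(\lambda)$ with $\lambda=\frac b{2n}$.

**Lemma 1.** These four estimators satisfy Assumption 1 with, respectively,
$$\rho=\tfrac p2,\ \tfrac b{2n},\ p,\ \tfrac b{2n}\qquad\text{and}\qquad\nu\le\tfrac{10}{bp^2},\ \tfrac{10n^2}{b^3},\ \tfrac1{pb},\ \tfrac{8n}{b^2}.$$

**Corollary 2.** Corollary 1 holds with $\kappa$ of order at most $1+\frac1{p\sqrt b}$, $1+\frac n{b^{3/2}}$, $1+\frac1{\sqrt{pb}}$ and $1+\frac{\sqrt n}b$, respectively.

These are the factors of the tuned bound (2), now obtained without tuning.

### 5.2 Distributed Estimators

Let $\mathcal C_i$ and $\mathcal Q_i$ be compressors, independent across nodes and iterations. For some $\delta,\omega\ge1$ assume
$$\mathbb E\|\mathcal C_i(x)-x\|^2\le(1-1/\delta)\|x\|^2,\qquad\mathbb E\mathcal Q_i(x)=x,\qquad\mathbb E\|\mathcal Q_i(x)\|^2\le\omega\|x\|^2.$$

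**EF21** uses $h_i^t=h_i^{t-1}+\mathcal C_i(\xi_i^t)$ and $g^t=h^t$.

**DIANA** uses $g^t=h^{t-1}+\frac1n\sum_i\mathcal Q_i(\xi_i^t)$ and $h_i^t=h_i^{t-1}+\frac1{\omega+1}\mathcal Q_i(\xi_i^t)$.

**DASHA** uses $h_i^t=h_i^{t-1}+\mathcal Q_i(\chi_i^t(\lambda))$ with $\lambda=\frac1{2\omega+1}$, and $g^t=h^t$.

**Lemma 2.** These three estimators satisfy Assumption 1 with, respectively,
$$\rho=\tfrac1{2\delta},\ \tfrac1{2(\omega+1)},\ \tfrac1{2\omega+1}\qquad\text{and}\qquad\nu\le10\delta^2,\ \tfrac{10\omega(\omega+1)^2}n,\ \tfrac{10\omega^2}n.$$

**Corollary 3.** Corollary 1 holds with $\kappa$ of order at most $\delta$, $1+\omega\log(1+\sqrt{\omega/n})$ and $1+\omega/\sqrt n$, respectively.

For DIANA this improves the factor $1+\omega^{3/2}/\sqrt n$ in (2) when $\omega\gg n$. In all three cases only the server changes. The clients send their usual compressed messages.

### 5.3 Coordinate Estimators

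Here $n=1$, and $P_t$ projects onto a fresh uniform set of $b$ coordinates. Both estimators use $h^t=h^{t-1}+P_t\xi_1^t$. **SEGA** returns $g^t=h^{t-1}+\frac dbP_t\xi_1^t$, and **JAGUAR** returns $g^t=h^t$.

**Lemma 3.** Both satisfy Assumption 1 with $\rho=\frac b{2d}$. For SEGA $\nu\le10(d/b)^3$, and for JAGUAR $\nu\le10(d/b)^2$.

**Corollary 4.** Corollary 1 holds with $\kappa=\mathcal O\big(\frac db\log(1+\frac db)\big)$ for SEGA and $\kappa=\mathcal O(d/b)$ for JAGUAR.

Shestakov et al. [2025] observed a gap of $\sqrt{d/b}$ between their bounds for the unbiased SEGA and the biased JAGUAR. With our method the gap is only logarithmic.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- A. Attia, T. Koren. How free is parameter-free stochastic optimization? arXiv:2402.03126, 2024.
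- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- C. Cartis, K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 2018.
- S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- D. Driggs, J. Liang, C.-B. Schönlieb. On biased stochastic gradient estimation. *JMLR*, 2022.
- E. Gorbunov, F. Hanzely, P. Richtárik. A unified theory of SGD: variance reduction, sampling, quantization and coordinate descent. *AISTATS*, 2020.
- T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.
- M. Ivgi, O. Hinder, Y. Carmon. DoG is SGD's best friend: a parameter-free dynamic step size schedule. *ICML*, 2023.
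- W. Jiang. Adaptive variance reduction under heavy-tailed gradient noise. arXiv:2612.48054, 2026.
- W. Jiang, S. Yang, Y. Wang, L. Zhang. Adaptive variance reduction for stochastic optimization under weaker assumptions. *NeurIPS*, 2024.
- A. Kavis, S. Skoulakis, K. Antonakopoulos, L. T. Dadi, V. Cevher. Adaptive stochastic variance reduction for non-convex finite-sum minimization. arXiv:2211.01851, 2022.
- A. Khaled, C. Jin. Tuning-free stochastic optimization. arXiv:2402.07793, 2024.
- G. Lan, T. Li, Y. Xu. Projected gradient methods for nonconvex and stochastic smooth optimization: new complexities and auto-conditioned stepsizes. arXiv:2412.14291, 2024.
- Z. Li, P. Richtárik. A unified analysis of stochastic gradient methods for nonconvex federated optimization. arXiv:2006.07013, 2020.
- N. Marumo, A. Takeda. A general recipe for parameter-free nonconvex optimization via higher-order regularization. arXiv:2605.30891, 2026.
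- A. Sadiev, Y. Demidovich, I. Sokolov, G. Malinovsky, S. Khirirat, P. Richtárik. Improved convergence in parameter-agnostic error feedback through momentum. arXiv:2511.14501, 2025.
- A. Shestakov, V. Parfenov, A. Beznosikov. Unified theory of adaptive variance reduction. arXiv:2511.04569, 2025.
- J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

## Appendix A. Convergence Guarantees

The hypotheses of Theorem 1 are in force throughout this appendix. They give $\Lambda\ge24+22\log_2\Lambda$, hence $\Lambda\ge170$. They also give
$$m>\frac T{80\Lambda^2},\qquad m'>\frac T{160\Lambda^3},\qquad w\ge\frac T{160\Lambda^{10}}\ge\frac{25\Lambda}\rho,\qquad|\mathcal D|\le\Lambda.\tag{5}$$
Let $q_*$ be the power of two in $[4\kappa,8\kappa)$. Since $\nu\le2^\Lambda$, we have $\kappa\le\Lambda/\rho$, and so $q_*\in\mathcal D$.

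Every round takes exactly
$$(2w+2m)+|\mathcal D|(2w+2m')+2Nw\le8m$$
iterations. Thus the budget is respected, and probes occur at deterministic times. If the method stops early, it stays at its last query point, and errors attached to unexecuted rounds are taken to be zero.

All queries lie within distance $R2^\Lambda$ of $x^0$. Therefore
$$r_t\le2R2^\Lambda\le4^\Lambda.\tag{6}$$

### A.1 Accuracy of reads

**Lemma 4.** For $\tau<t$,
$$\mathbb E[E_t^2\mid\mathcal H_\tau]\le e^{-\rho(t-\tau)/2}\Phi_\tau+4\nu L^2\max_{\tau<i\le t}e^{-\rho(t-i)/2}\,\mathbb E[r_i^2\mid\mathcal H_\tau].$$
Moreover, $\mathbb E\Phi_t\le2^{7\Lambda}L\Delta$ for all $t$.

*Proof.* Put $c_0=0$ and $c_j=\sum_{l=0}^{j-1}(1-\rho_1)^{j-1-l}(1-\rho_2)^l$. Unrolling Assumption 1 gives
$$\mathbb E[E_t^2\mid\mathcal H_\tau]\le(1-\rho_1)^{t-\tau}E_\tau^2+Ac_{t-\tau}\sigma_\tau^2+L^2\sum_{i=\tau+1}^t\big(B(1-\rho_1)^{t-i}+ACc_{t-i}\big)\mathbb E[r_i^2\mid\mathcal H_\tau].$$
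Let $\lambda=(1-\rho/2)^{-1}\ge e^{\rho/2}$. For $i=1,2$ we have $1-(1-\rho_i)\lambda=\lambda(\rho_i-\rho/2)\ge\lambda\rho_i/2$. Summing geometric series gives
$$\sum_{j\ge0}(1-\rho_1)^j\lambda^j\le\frac2{\rho_1},\qquad\sum_{j\ge0}c_j\lambda^j\le\frac4{\rho_1\rho_2}.$$
Hence $c_j\le\frac4{\rho_1\rho_2}e^{-\rho j/2}$ and $\sum_j\big(B(1-\rho_1)^j+ACc_j\big)e^{\rho j/2}\le4\nu$. The first claim follows.

By (6), $\mathbb EE_t^2\le\Phi_0+4\nu L^216^\Lambda$ and $\mathbb E\sigma_t^2\le\sigma_0^2+CL^216^\Lambda/\rho_2$. Thus
$$\mathbb E\Phi_t\le2\Phi_0+8\nu L^216^\Lambda/\rho.$$
Using $K\le2^\Lambda$ and $1/\rho\le T\le2^{\Lambda/2}$, the right side is at most $10\cdot2^{6.5\Lambda}L\Delta\le2^{7\Lambda}L\Delta$. ∎

The *error* of a read at $y$ is the distance between its result and $\nabla f(y)$. If the moving phase of a probe ends at time $\tau$, call $\zeta=e^{-\rho w/2}\Phi_\tau$ its *residue*. By (5) and Lemma 4,
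$$\mathbb E\zeta\le\eta^2:=2^{-3\Lambda}L\Delta.\tag{7}$$

**Lemma 5.** Given $\mathcal H_\tau$, the mean squared error of the probe is at most $\zeta$. Suppose the probe is followed by consecutive calls of $\mathrm{Read}(\cdot,q_*)$, each moving a distance at most $h$, where $h$ is $\mathcal H_\tau$-measurable. Then, given $\mathcal H_\tau$, each of these reads has mean squared error at most $\zeta+L^2h^2/4$.

*Proof.* The first claim is Lemma 4 with no movement.

Let one of the later reads end at time $t$. Every step since $\tau$ has length at most $h/q_*$, and the last $q_*$ steps are zero. So the second term of Lemma 4 is at most $4\nu L^2h^2q_*^{-2}e^{-\rho q_*/2}$. This vanishes if $\nu=0$.

Otherwise put $a=\rho\sqrt\nu$. Since $q_*\ge4\rho^{-1}\log(1+a)$, the term is at most
$$\frac{L^2h^2}4\Big(\frac a{(1+a)\log(1+a)}\Big)^2\le\frac{L^2h^2}4.\qquad∎$$

### A.2 One round

For a given round define
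$$G(s)=\|\nabla f(y(s))\|,\qquad X(s)=\langle\nabla f(y(s)),u(s)\rangle,$$
$$\bar G=\int_0^1G,\qquad\bar X=\int_0^1X,\qquad W=\bar G-\bar X,\qquad V^2=\int_0^1(G-G_{q_*})^2.$$
Then $|X|\le G$. Since $y'(s)=-\ell u(s)$ almost everywhere,
$$f(z)-f(y_k)=\ell\bar X.\tag{8}$$

**Lemma 6.** Let $\tau,\zeta$ belong to the probe that opens the walk, and let $\tau',\zeta'$ belong to the probe that opens the survey with $q'=q_*$. Then
$$\mathbb E[W^2\mid\mathcal H_\tau]\le8\zeta+4(L\ell q_*/m)^2\quad\text{on }\{q=q_*\},$$
$$\mathbb E[V^2\mid\mathcal H_{\tau'}]\le2\zeta'+3(L\ell q_*/m')^2\quad\text{for every }q.$$

*Proof.* For any vectors $g,v$ we have $\|g\|-\langle g,v/\|v\|\rangle\le2\|g-v\|$. This also holds for $v=0$ under our convention. So for $s\in[i/k,(i+1)/k)$,
$$G(s)-X(s)\le2\|v_i-\nabla f(y_i)\|+2L\ell(s-i/k).$$
Integrating and squaring gives
$$W^2\le\frac8k\sum_{i<k}\|v_i-\nabla f(y_i)\|^2+2(L\ell/k)^2.$$
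Apply Lemma 5 with $h=\ell/k$.

On the $i$-th survey interval, $|G-G_{q_*}|$ is at most $L\ell/k'$ plus the error of the $i$-th read. Square, integrate, and apply Lemma 5 with $h=\ell/k'$. ∎

Now fix a level $\varepsilon$, used only in the analysis, such that
$$\frac{\kappa L\Delta}T\le\varepsilon^2\le2L\Delta,\qquad\text{and put}\qquad\theta=\frac{\kappa L\Delta}{T\varepsilon^2}.\tag{9}$$
Note that $\eta^2\le2^{-2\Lambda}\varepsilon^2$. Let $Z$ be the smallest true gradient norm among all probed points.

Call a round *faithful* if
$$\bar G\ge\varepsilon/2,\qquad|\hat X-\bar X|\le\bar G/12,\qquad|\hat G-\bar G|\le\bar G/12.$$
In a faithful round, acceptance implies $\bar X\ge\frac38\bar G$, and rejection implies $\bar X<\frac58\bar G$. By (8), every faithful round therefore satisfies
$$\text{accepted}\ \Rightarrow\ f(z)-f(y_k)\ge\ell\varepsilon/6,\qquad\text{rejected}\ \Rightarrow\ W>\varepsilon/6.\tag{10}$$

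**Lemma 7.** Fix a round, and let $\mathcal E$ be the event that it is executed with $\ell\le12\Delta/\varepsilon$. Then
$$\mathbb P(\mathcal E,\ Z>\varepsilon,\ \text{the round is not faithful})=\mathcal O(\theta^2/\Lambda^2+2^{-\Lambda}).$$

*Proof.* By Lemma 6, (5) and (7),
$$\frac{\mathbb E[V^2\mathbf 1_{\mathcal E}]}{\Lambda^8\varepsilon^2}=\mathcal O\Big(\frac{\eta^2+\Lambda^6\theta^2\varepsilon^2}{\Lambda^8\varepsilon^2}\Big)=\mathcal O(\theta^2/\Lambda^2+2^{-\Lambda}).\tag{11}$$
By Markov's inequality we may discard the event $V>\Lambda^4\varepsilon/2$. Condition on the history at the end of the survey. This fixes the path, $V$ and $\pi$.

Suppose first that $\bar G<\varepsilon/2$. The set $\{G\le\varepsilon\}$ then has length at least $1/2$, and so has $\pi$-probability at least $1/4$. The event $Z>\varepsilon$ requires all test points to miss this set. That has probability at most $(3/4)^N\le2^{-\Lambda}$.

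Suppose now that $\bar G\ge\varepsilon/2$, so that $V\le\Lambda^4\bar G$. Let $Y$ be either $X$ or $G$. Write $Y=Y_1+Y_2$, where $Y_1$ is $Y$ clipped to $[-G_{q_*},G_{q_*}]$. Then
$$|Y_1|\le\min\{G,G_{q_*}\},\qquad|Y_2|\le|G-G_{q_*}|.$$

Since $\pi\ge\pi_{q_*}/(2\Lambda)$ and $\int G_{q_*}\le\bar G+V$, we have
$$|Y_1|/\pi\le2\Lambda(\bar G+V)\le M:=4\Lambda^5\bar G,\qquad\int Y_1^2/\pi\le M\bar G.$$
By Bernstein's inequality, the sample mean of $Y_1/\pi$ differs from $\int Y_1$ by more than $\bar G/48$ with probability at most
$$2\exp\Big(-\frac{N\bar G}{3\cdot48^2M}\Big)=2\exp\Big(-\frac{\Lambda^3}{27648}\Big)\le2e^{-\Lambda}.$$

Since $\pi\ge1/2$, we have $\int Y_2^2/\pi\le2V^2$. By Chebyshev's inequality, the same deviation for $Y_2/\pi$ has probability at most $2\cdot96^2V^2/(\Lambda^8\varepsilon^2)$. Its expectation on $\mathcal E$ is bounded by (11).

Outside these events, the versions of $\hat X,\hat G$ computed with exact gradients are within $\bar G/24$ of $\bar X,\bar G$.

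It remains to account for the errors of the test probes. By Lemma 5 and (7), the unconditional probability that one of them exceeds $\varepsilon/96$ is at most $96^2N\eta^2/\varepsilon^2=\mathcal O(2^{-\Lambda})$. If none does, then $1/\pi\le2$ shows that they change $\hat X$ and $\hat G$ by at most $\varepsilon/48\le\bar G/24$. The round is then faithful. ∎

### A.3 Survival of good pairs

Let $\ell_*$ be the power of two with
$$\frac{6\Delta}{\varepsilon\Lambda^2}<\ell_*\le\frac{12\Delta}{\varepsilon\Lambda^2}.$$
By (9), $\sqrt{\Delta/(2L)}\le\Delta/\varepsilon\le\sqrt{T\Delta/L}$. Together with $K\le2^\Lambda$, $T\le2^{\Lambda/2}$ and $\Lambda\ge170$, this gives $2^{-\Lambda}\le\ell_*\le2^\Lambda$. In particular, $2^{-\Lambda}\le6\Delta/\varepsilon$.

Call the pairs $(\ell,q_*)$ with $2^{-\Lambda}\le\ell\le\ell_*$ *good*.

**Lemma 8.** The probability that all executed rounds are faithful and some good pair is deactivated is $\mathcal O(\theta^2+1/T)$.

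*Proof.* By (7), outside an event of probability $R2^{-\Lambda}$, every walk opens with residue $\zeta\le2^{-\Lambda}\varepsilon^2$.

Fix a good pair $(\ell,q_*)$. Call a round that uses it *noisy* if $\zeta\le2^{-\Lambda}\varepsilon^2$ and $W>\varepsilon/6$. By Lemma 6, given all earlier rounds, such a round is noisy with probability at most
$$p_\ell=36\Big(8\cdot2^{-\Lambda}+4\Big(\frac{L\ell q_*}{m\varepsilon}\Big)^2\Big).$$
Let $D_j$ be the number of noisy uses of the pair minus the number of its other uses, among the first $j$ rounds.

Suppose $p_\ell<1/2$ and put $\beta=(1-p_\ell)/p_\ell>1$. Since $p_\ell\beta+(1-p_\ell)/\beta=1$, the sequence $\beta^{D_j}$ is a nonnegative supermartingale starting at $1$. The maximal inequality gives
$$\mathbb P(\max_jD_j\ge1)\le1/\beta\le2p_\ell.$$
The bound $2p_\ell$ is trivial if $p_\ell\ge1/2$.

If all rounds are faithful and all opening residues are small, then by (10) every rejection of the pair is noisy. Its deactivation therefore forces $D_j\ge1$ for some $j$.

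Finally, (5) gives $L\ell_*q_*/(m\varepsilon)=\mathcal O(\theta)$. The good lengths form a geometric sequence, so $\sum_\ell p_\ell=\mathcal O(\theta^2+\Lambda2^{-\Lambda})$. The claim follows because $R2^{-\Lambda}\le1/T$. ∎

### A.4 Proof of Theorem 1

By (10), as long as all rounds are faithful, the accepted lengths satisfy
$$\sum_{\text{accepted}}\ell\le6\Delta/\varepsilon.\tag{12}$$
Hence the first unfaithful round, if there is one, has $\ell\le S\le2^{-\Lambda}+6\Delta/\varepsilon\le12\Delta/\varepsilon$. Summing Lemma 7 over the $R=5\Lambda^2$ rounds gives
$$\mathbb P(Z>\varepsilon,\ \text{some executed round is not faithful})=\mathcal O(\theta^2+1/T).\tag{13}$$

We claim that if all executed rounds are faithful, then some good pair is deactivated. Suppose not. The pair $(2^{-\Lambda},q_*)$ is always eligible, so all $R$ rounds are executed. There are at most $(2\Lambda+1)\Lambda$ pairs, and each has at most one more rejection than acceptances. So the number of acceptances is at least
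$$\tfrac12\big(R-(2\Lambda+1)\Lambda\big)\ge\Lambda^2+2\Lambda.$$
While $S<\ell_*$, the chosen length is the largest power of two not exceeding $S$. Each acceptance then raises $\lfloor\log_2S\rfloor$ by one. After at most $2\Lambda$ acceptances we have $S\ge\ell_*$, and all later rounds use $\ell\ge\ell_*$. The accepted lengths thus sum to at least $\Lambda^2\ell_*>6\Delta/\varepsilon$, which contradicts (12).

The claim, Lemma 8 and (13) show that, for all $\varepsilon$ in the range (9),
$$\mathbb P(Z>\varepsilon)=\mathcal O\Big(\Big(\frac{\kappa L\Delta}{T\varepsilon^2}\Big)^2+\frac1T\Big).$$
The first round probes $x^0$, so $Z^2\le2L\Delta$. With $\Gamma=\kappa L\Delta/T$,
$$\mathbb EZ^2\le\Gamma+\int_\Gamma^{2L\Delta}\mathcal O\Big(\frac{\Gamma^2}{v^2}+\frac1T\Big)\,dv=\mathcal O(\Gamma).$$
By the output rule, $\|\nabla f(\hat x)\|$ exceeds $Z$ by at most twice the largest probe error. There are at most $T$ probes, so Lemma 5 and (7) give
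$$\mathbb E\|\nabla f(\hat x)\|^2\le2\,\mathbb EZ^2+8T\eta^2=\mathcal O(\Gamma).\qquad∎$$

### A.5 Proof of Corollary 1

Queries made before a run enter the proof above only through the bound on $\mathbb E\Phi_t$ in Lemma 4. That bound needs only (6). Earlier runs have smaller $\Lambda$, so their queries also lie within distance $R2^\Lambda$ of $x^0$, and (6) remains true.

Hence Theorem 1 applies to run $j$ whenever $j^2\ge\log_2K$ and $2^j\ge2^{12}j^{22}/\rho$. The last run completed by iteration $t$ has $2^j>t/4$. It satisfies both conditions once $t\ge T_0$, for $T_0$ of the stated order. ∎

## Appendix B. Lower Bounds

### B.1 Proof of Theorem 2

**The function.** Carmon et al. [2020] construct
$$F(y)=-\psi(1)\varphi(y_1)+\sum_{i=2}^J\big[\psi(-y_{i-1})\varphi(-y_i)-\psi(y_{i-1})\varphi(y_i)\big],\qquad y\in\mathbb R^J,$$
where $\psi,\varphi$ are smooth and $\psi=0$ on $(-\infty,1/2]$. We use the following properties, with the constants of Arjevani et al. [2023, Lemma 2]:

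- $F(0)-\inf F\le12J$, the gradient of $F$ is $152$-Lipschitz, and $\|\nabla F\|_\infty\le23$.
- If $|y_J|<1$, then some index $i$ has $|y_i|\le1$ and $|\partial_iF(y)|>1$.

Let $y_{\le j}$ be $y$ with all coordinates after the $j$-th set to zero, and put $H_j(y)=(\nabla F(y_{\le j}))_{\le j}$. If $|y_i|\le1/4$ for all $i>j$, then
$$\|H_j(y)-\nabla F(y)\|\le52,\qquad\text{and}\qquad H_j(y)=\nabla F(y)\ \text{ if also }|y_j|\le1/2.\tag{14}$$
To see this, note that the $i$-th summand of $F$ has zero gradient when $|y_{i-1}|\le1/2$. So the two vectors can differ only in coordinates $j$ and $j+1$, by at most $46$ and $23$. They agree if $|y_j|\le1/2$.

Take $x^0=0$ and $J=\lceil58T/\kappa\rceil\le59T/\kappa$. Let $U\in\mathbb R^{d\times J}$ have uniformly random orthonormal columns $u_1,\dots,u_J$, and put
$$f(x)=F(U^\top x)+\tfrac14\|x\|^2.$$
This function is $153$-smooth, with gap at most $12J$.

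Rescaling the argument and the values of $f$ preserves the constants in Assumption 1 and the ratio $\|\nabla f\|^2/(L\Delta)$. We may therefore take $L=153$ and $\Delta=12J$. It suffices to show that $\|\nabla f(\hat x)\|\ge1/2$ with probability at least $1/2$ over $U$ and the method.

**The estimator.** Put $\sigma_0=0$ and
$$\sigma_t^2=(1-\rho)\sigma_{t-1}^2+\rho\nu L^2r_t^2.$$
Any estimator with $E_t\le\sigma_t$ satisfies Assumption 1 with $\rho_1=1$, $\rho_2=\rho$, $A=1-\rho$ and $B=C=\rho\nu$. These constants give exactly the prescribed $\rho$ and $\nu$.

Let $D=48T2^{T/2}\sqrt{J/\rho}$. We first define an *ideal* estimator. It keeps a counter $j$, initially $1$, and starts with $g^0=UH_1(0)=\nabla f(0)$. At time $1\le t\le T$ it acts as follows.

- If some query so far has norm above $D$, it returns $x^t/2$.
- Otherwise, it first increases $j$ by one if $j<J$, $\sigma_t<52$ and $|\langle u_j,x^t\rangle|>1/2$. We call this a *disclosure*. It then returns $x^t/2+UH_j(U^\top x^t)$.

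Write $x^{T+1}=\hat x$. Call $x^t$ *lucky* if $\|x^t\|\le D$ and $|\langle u_i,x^t\rangle|>1/4$ for some $i$ larger than the value of the counter before time $t$. The *actual* estimator follows the ideal one, except that it returns exact gradients from the first lucky query onwards, and after time $T$.

**Counting disclosures.** Consider only times before the first lucky query. When $u_j$ is disclosed, $|\langle u_j,x^t\rangle|\le1/4$. At the next disclosure this inner product exceeds $1/2$ in absolute value. So the queries travel at least $1/4$ between consecutive disclosures.

Let $t<t'$ be disclosure times, with $k$ disclosures in $(t,t']$. Put $a=\rho\sqrt\nu$. By Cauchy–Schwarz and $(1-\rho)^{-1}\le e^{2\rho}$,
$$\frac{k^2}{16}\le\Big(\sum_{i=t+1}^{t'}r_i\Big)^2\le\frac{\sigma_{t'}^2}{\rho\nu L^2}\sum_{i=0}^{t'-t-1}(1-\rho)^{-i}\le\frac{52^2}{153^2}\cdot\frac{e^{2\rho(t'-t)}}{a^2}.$$
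Thus $k\le2e^{\rho(t'-t)}/a$.

If $a\le8$, any time interval of length $1/\rho$ contains at most $1+2e/a\le14/a$ disclosures. At most $2\rho T$ such intervals cover the run. The total is at most $28T/\sqrt\nu\le56T/\kappa$, since $\kappa\le2\sqrt\nu$.

If $a>8$, consecutive disclosures are separated by at least
$$\rho^{-1}\log(a/2)\ge\tfrac12\rho^{-1}\log(1+a)\ge\kappa/4$$
iterations. The total is at most $1+4T/\kappa\le5T/\kappa$.

In both cases $j\le57T/\kappa<J$.

**Validity.** We check that the actual estimator has $E_t\le\sigma_t$ for every sequence of queries. Only times $t\le T$ before the first lucky query need an argument.

If some query had norm above $D$, then some step had length at least $D/T$. Hence $\sigma_t^2\ge2^{-T}\rho D^2/T^2\ge23^2J\ge E_t^2$.

Otherwise (14) applies. If a disclosure occurs, the answer is exact. If none occurs, then because $j<J$, either $\sigma_t\ge52\ge E_t$, or $|\langle u_j,x^t\rangle|\le1/2$ and the answer is exact.

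**Lucky points are rare.** Fix the random numbers of the method and run it against the ideal estimator. The event that the counter equals $j$ before time $t$ depends only on $u_1,\dots,u_j$. On this event, so does $x^t$.

Given these columns, each later column is uniform on the unit sphere of their orthogonal complement. So $\mathbb E\langle u_i,x^t\rangle^2\le D^2/(d-J)$ conditionally, whenever $\|x^t\|\le D$. By Markov's inequality and a union bound, a lucky point occurs with probability at most
$$16J(T+1)D^2/(d-J).$$
This is at most $1/2$ for large $d$.

If no lucky point occurs, the ideal and actual runs coincide, and $u_J$ is never disclosed. There are two cases.

- If $\|\hat x\|>D$, then $\|\nabla f(\hat x)\|\ge D/2-23\sqrt J\ge1$.
- If $\|\hat x\|\le D$, then $y=U^\top\hat x$ has $|y_J|\le1/4$. For the index $i$ given by the second property of $F$,
$$\|\nabla f(\hat x)\|\ge|\partial_iF(y)+y_i/2|\ge1/2.$$

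Averaging over the random numbers of the method, and then choosing a suitable fixed $U$, completes the proof. ∎

### B.2 Proof of Theorem 3

Run the method with every answer equal to $-1$. Let $P$ be the set consisting of $x^0,\dots,x^T$ and $\hat x$. There are at most $T+1$ gaps between consecutive points of $P$.

Let $\Sigma(h)$ be the total length of the gaps shorter than $h$. Put $h_i=2^i\sqrt{2\Lambda/(3T)}$ for integers $0\le i\le\Lambda/2$. Each gap contributes at most $2$ to $\sum_i\Sigma(h_i)/h_i$, so this sum is at most $4T$. There are at least $\Lambda/2$ indices, so some $h=h_i$ has $\Sigma(h)\le8hT/\Lambda$.

Let $\phi$ be piecewise linear with nodes $\phi(0)=-1$, $\phi(1/4)=1/2$, $\phi(1/2)=0$, and let $\phi=0$ on $[1/2,\infty)$. Then $\phi$ is $6$-Lipschitz, $|\phi|\le1$, and $\int_0^{1/2}\phi=0$.

Define $f'=-1$ on the gaps shorter than $h$, and $f'(x)=\phi(\operatorname{dist}(x,P)/h)$ elsewhere. Then $f$ is $L$-smooth with $L=6/h$. Since $f'=-1$ on $P$, the method produces the same run on $f$.

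The integral of $f'$ over a whole gap of length at least $h$ is zero. Its integral from an endpoint of such a gap, or of one of the two outer rays, to any point inside has absolute value at most $h/2$. Therefore
$$f(x^0)-\inf f\le\Sigma(h)+h/2\le\Delta:=9hT/\Lambda.$$
Finally, $K=\Delta/L=4^i\le2^\Lambda$ and $|f'(\hat x)|^2=1=\Lambda L\Delta/(54T)$. ∎

## Appendix C. Family of Estimators

Except for PAGE, put
$$\sigma_t^2=\frac1n\sum_i\|h_i^t-\nabla f_i(x^t)\|^2,\qquad\Xi_t^2=\frac1n\sum_i\|\xi_i^t\|^2.$$

**Lemma 9.** Suppose that $\mathbb E[E_t^2\mid\mathcal F_t]\le a\,\Xi_t^2$ and $\mathbb E[\sigma_t^2\mid\mathcal F_t]\le(1-\beta)\Xi_t^2$, with $\beta\in(0,1]$. Then Assumption 1 holds with $\rho=\beta/2$ and $\nu\le10a/\beta^2$.

*Proof.* We have $\Xi_t\le\sigma_{t-1}+Lr_t$. By Young's inequality,
$$\Xi_t^2\le2\sigma_{t-1}^2+2L^2r_t^2,\qquad(1-\beta)\Xi_t^2\le(1-\beta/2)\sigma_{t-1}^2+(2/\beta)L^2r_t^2.$$
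Take $\rho_1=1$, $A=B=2a$, $\rho_2=\beta/2$ and $C=2/\beta$. Then $\nu=2a+8a/\beta^2$. ∎

*Proof of Lemmas 1–3.* We use three standard facts about fixed vectors $z_i$ and $z$.

- The variance of $\frac1b\sum_{i\in I_t}z_i$ is at most $\frac1{bn}\sum_i\|z_i\|^2$.
- The variance of $\frac1n\sum_i\mathcal Q_i(z_i)$ is at most $\frac\omega{n^2}\sum_i\|z_i\|^2$. Also $\mathbb E\|z-\frac1{\omega+1}\mathcal Q_i(z)\|^2\le(1-\frac1{\omega+1})\|z\|^2$.
- $\mathbb E\|z-P_tz\|^2=(1-\frac bd)\|z\|^2$ and $\mathbb E\|z-\frac dbP_tz\|^2=(\frac db-1)\|z\|^2$.

For EF21 and JAGUAR we also have $E_t\le\sigma_t$, by convexity. So Lemma 9 applies with the following values.

| | L-SVRG | SAGA | EF21 | DIANA | SEGA | JAGUAR |
|---|---|---|---|---|---|---|
| $a$ | $1/b$ | $1/b$ | $1$ | $\omega/n$ | $d/b$ | $1$ |
| $\beta$ | $p$ | $b/n$ | $1/\delta$ | $1/(\omega+1)$ | $b/d$ | $b/d$ |

**PAGE.** The first fact gives $\mathbb E[E_t^2\mid\mathcal F_t]\le(1-p)E_{t-1}^2+L^2r_t^2/b$. Take $\rho_1=p$, $B=1/b$, $\rho_2=1$ and $A=C=\sigma_t=0$.

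For the last two estimators, $g^t-\nabla f(x^t)$ has conditional mean $(1-\lambda)(g^{t-1}-\nabla f(x^{t-1}))$. Moreover,
$$\frac1n\sum_i\|\chi_i^t(\lambda)\|^2\le2L^2r_t^2+2\lambda^2\sigma_{t-1}^2.$$

**ZeroSARAH.** The first fact gives $\rho_1=\lambda$, $A=2\lambda^2/b$ and $B=2/b$. The memory is that of SAGA, so $\rho_2=\lambda$ and $C=1/\lambda$. Hence $\nu=8n/b^2$.

**DASHA.** The second fact gives $\rho_1=\lambda$, $A=2\omega\lambda^2/n$ and $B=2\omega/n$. The same calculation at each node gives
$$\mathbb E[\sigma_t^2\mid\mathcal F_t]\le\big((1-\lambda)^2+2\omega\lambda^2\big)\sigma_{t-1}^2+2\omega L^2r_t^2.$$
The coefficient of $\sigma_{t-1}^2$ equals $1-\lambda$. So $\rho_2=\lambda$, $C=2\omega$ and $\nu=(8\omega^2+2\omega)/n\le10\omega^2/n$.

None of these calculations uses the rule by which $x^t$ is chosen. ∎

Corollaries 2–4 follow by substituting these values into (4), since $\kappa$ is increasing in $\nu$.
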